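# Efficient Unbiased Instrumental Variables Estimation with Many Instruments and One Known Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of exact unbiasedness in the normal instrumental variables model with known reduced-form variance, when one linear combination of the first-stage coefficients has known sign. For any covariance matrix we construct an unbiased estimator whose mean absolute error satisfies a finite-sample bound, with constants that do not depend on the number of instruments. Under homoskedasticity we find the minimax mean absolute error over all unbiased estimators, including its constant, along every sequence on which the information diverges. It is the unrestricted minimax risk plus an explicit term that is exponentially small in the concentration parameter, and a single estimator attains it. Unless the signed combination is exponentially weak, this estimator is asymptotically at least as efficient as LIML under strong, many, and many weak instruments.

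## 1 Introduction

A researcher with many instruments can often sign one first-stage effect without being able to sign them all. Andrews and Armstrong (2017), henceforth AA, showed that sign information permits exactly unbiased estimation of the structural coefficient in the normal IV model. With one instrument their estimator is the only unbiased one. With several there are many, and the question becomes how accurate an unbiased estimator can be.

Theorem 3.1 of AA gives an unbiased estimator that is asymptotically equivalent to two-stage least squares (2SLS). It holds the number of instruments $k$ fixed, signs every first-stage coefficient, and lets the instruments become strong. Its conclusion is convergence in probability, so it gives no bound on risk. Bias matters most when instruments are numerous and individually weak, and the theorem does not cover that case. Indeed, in AA's simulations the distance between their estimators and their lower bound on risk tends to grow with $k$.

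This paper answers the question for every $k$, using a single sign restriction. Let $\mu^2$ be the concentration parameter, and let $s>0$ be the mean of the $t$-statistic for the signed combination. Put $r^2=\mu^2-s^2$ and
$$J=s^2+\frac{r^4}{r^2+k-1}.$$
Our main result, Theorem 3.3, concerns homoskedastic errors. It shows that as $J\to\infty$ the minimax standardized mean absolute error over unbiased estimators is
$$(1+o(1))\,\nu\left(\frac1{\sqrt J}+\frac{e^{-\mu^2/2}}{s}\right),\qquad \nu=E|N(0,1)|\approx0.798. \tag{1}$$
No restriction is placed on the relative sizes of $k$, $s$ and $\mu$. The first term is the minimax risk over all estimators, so the second is the cost of unbiasedness. One estimator, which uses no knowledge of $s$ or $\mu$, attains (1).

We also obtain results for arbitrary covariance matrices. Theorem 2.1 bounds the finite-sample risk of an explicit unbiased estimator. Theorem 3.1 extends AA's equivalence with 2SLS and efficient GMM to a single signed combination, which may itself be weak. In a simple many-instrument design, our risk is of order $k^{-1/2}$, while the risk of the estimator in AA's Theorem 3.1 cannot decay at any polynomial rate.

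The remainder of the introduction describes the sign restriction, the model and earlier work. Section 2 constructs the basic unbiased estimators. Section 3 makes them efficient and states the matching lower bound. Section 4 concludes, and the appendix contains the proofs.

### 1.1 Knowledge of One First-Stage Sign

We assume that $a'\pi>0$, where $\pi$ is the first-stage vector and $a\ne0$ is known. For example, theory may sign the average effect of quarter of birth on schooling and say little about its interactions with state of birth.

AA assume $\pi_i>0$ for all $i$, with some tolerance for small violations in their Section 3.3. Positivity of all coefficients implies our assumption for every positive vector $a$, so all our upper bounds apply in their model.

Formula (1) shows that the signed combination need not be strong. AA's largest Angrist–Krueger specification has $k=178$ and first-stage $F=1.823$. This suggests $\mu^2\approx k(F-1)\approx146$, and at that value $e^{-\mu^2/2}<10^{-31}$.

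### 1.2 Setting

Let $\xi_1$ and $\xi_2$ be the coefficients from regressions of the outcome and the endogenous regressor on $k\ge2$ instruments $Z$. We work in AA's model
$$\xi=\begin{pmatrix}\xi_1\\ \xi_2\end{pmatrix}\sim N\left(\begin{pmatrix}\pi\beta\\ \pi\end{pmatrix},\ \Sigma\right),\qquad \Sigma=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}\end{pmatrix},$$
with $\Sigma$ known and positive definite. An estimator is a measurable function of $\xi$. It is *unbiased* if it is integrable with mean $\beta$ whenever $a'\pi>0$ and $\beta\in\mathbb R$.

We measure risk by mean absolute error. This is the natural choice, since AA (Theorem 2.2 and Appendix D) show that unbiased estimators have no finite absolute moment of order greater than one.

Choose a matrix $H$ with $H\Sigma_{22}H'=I_k$ and first row $a'/\sqrt{a'\Sigma_{22}a}$. Set
$$x=H\xi_2,\qquad y=H\xi_1,\qquad \theta=H\pi,\qquad \Gamma=\operatorname{Cov}(y,x).$$
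Then $x\sim N(\theta,I_k)$ and $Ey=\beta\theta$. Let $e_1$ be the first basis vector, and let the subscript $\perp$ select the last $d=k-1$ coordinates. The quantities in (1) are
$$s=\theta_1=\frac{a'\pi}{\sqrt{a'\Sigma_{22}a}},\qquad r=\|\theta_\perp\|,\qquad \mu^2=\|\theta\|^2=\pi'\Sigma_{22}^{-1}\pi .$$
The Cauchy–Schwarz inequality gives the first of the bounds
$$\frac{\mu^4}{\mu^2+d}\le J\le\mu^2. \tag{2}$$
Hence $J\to\infty$ whenever $\mu^2/\sqrt k\to\infty$. Let $\sigma^2$ be the largest eigenvalue of $V_\beta=\operatorname{Var}(y-\beta x)$.

In the *homoskedastic model*, $\Sigma=\Omega\otimes(Z'Z)^{-1}$ for a $2\times2$ matrix $\Omega$. Then $\Gamma=\gamma I_k$ and $\operatorname{Var}(y-\gamma x)=\varsigma^2I_k$ for known scalars $\gamma$ and $\varsigma$. In that model we always replace $y$ by $(y-\gamma x)/\varsigma$ and $\beta$ by $(\beta-\gamma)/\varsigma$, so that
$$x\sim N(\theta,I_k),\qquad y\sim N(\beta\theta,I_k)\quad\text{independently},\qquad \sigma^2=1+\beta^2. \tag{3}$$
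This affects neither unbiasedness nor the standardized error $|\hat\beta-\beta|/\sigma$. The correlation between the structural and first-stage errors is now $-\beta/\sigma$. A bound $|\beta|\le B$ therefore says only that this correlation stays away from $\pm1$.

### 1.3 Related Literature

AA is the closest work, and we use two of its ideas. One is the unbiased estimator of the inverse of a normal mean, which AA take from Voinov and Nikulin (1993). The other is to split $\xi$ into independent copies and then average out the added noise. Hirano and Porter (2015) proved that unbiased estimation is impossible when the first stage is unrestricted. Their proof dominates the law at an unidentified point by a mixture of laws in the model, and our lower bound uses a quantitative form of that device.

Angrist and Kolesár (2024) study AA's single-instrument estimator under screening on the estimated sign. Feasible bias corrections for many instruments, such as those of Nagar (1959), Harding, Hausman and Palmer (2015), and Ye, Shao and Kang (2021), are not exactly unbiased. Andrews and Mikusheva (2026) construct estimators that dominate 2SLS under squared error loss, without imposing unbiasedness.

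The role of $\mu^2/\sqrt k$ is known from Chao and Swanson (2005) and Mikusheva and Sun (2022). Bekker (1994) derived the many-instrument distribution of LIML. Its optimality is studied by Hahn (2002), Chamberlain (2007), Chioda and Jansson (2009) and Kolesár (2018). The first term of (1) is a version of their bounds with one distinguished direction, and our efficient weights resemble the random-effects weights of Chamberlain and Imbens (2004). To our knowledge, the attainment of this term by an exactly unbiased estimator is new, as are the second term and the sharpness of the sum.

## 2 Unbiased Estimation with Many Instruments

Estimators built from unbiased estimates of the individual $1/\pi_i$ inherit the weakness of each instrument. We instead work with a measure of joint strength,
$$D=\mu^2+\sqrt k\,s .$$
The factor $\sqrt k$ gives the linear term about as much sampling noise as the quadratic term has when the instruments are weak. Our construction rests on the identity
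$$\beta=\int_0^{1/4}\beta D\,e^{-uD}\,du+\int_0^\infty\beta s\,e^{-D/4-ts}\,dt, \tag{4}$$
which holds for $s>0$. Both integrands can be estimated without bias. The sign restriction is needed only in the second integral, which is already damped by $e^{-D/4}$.

### 2.1 Unbiased Estimation of Exponentials of the First Stage

Let $\ell(x;m,\Lambda)$ be the $N(-me_1,\Lambda)$ density at $x$ divided by the $N(0,I_k)$ density at $x$.

**Lemma 2.1.** *Let $\Lambda$ be positive definite and let $\tilde x\sim N(\Lambda\theta-me_1,\Lambda)$. If $f\ge0$ or $E|f(\tilde x)|<\infty$, then*
$$E[\ell(x;m,\Lambda)f(x)]=\exp\{-ms-\tfrac12\theta'(I_k-\Lambda)\theta\}\;Ef(\tilde x).$$

AA's estimator of $1/s$ is $\int_0^\infty\ell(x;t,I_k)\,dt$. Shrinking $\Lambda$ is what lets the other instruments contribute.

### 2.2 Unbiased Estimation of $\beta$

For $0\le u\le1/4$, define
$$v_u=\frac1{1-2u},\qquad L_u=\ell(x;\sqrt k\,u,\ I_k/v_u),\qquad z_u=v_u(x+\sqrt k\,ue_1),$$
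$$g_u=(\sqrt k\,e_1+z_u)'\{y+\Gamma(z_u-x)\}-v_u\operatorname{tr}\Gamma,\qquad h_u=(\sqrt k\,e_1+z_u)'z_u-v_uk .$$
For $t\ge0$, define
$$m_t=\sqrt k/4+t,\qquad K_t=\ell(x;m_t,I_k/2),\qquad \bar z_t=2(x+m_te_1).$$
We estimate the two terms of (4) by
$$\hat\beta_1=\int_0^{1/4}L_ug_u\,du,\qquad \hat\beta_2=\int_0^\infty K_t\,e_1'\{y+\Gamma(\bar z_t-x)\}\,dt .$$
These integrals are one-dimensional whatever the value of $k$. Write $G_u=g_u-\beta h_u$.

**Theorem 2.1.** *For every $k$ and $\Sigma$, the estimator $\hat\beta_L=\hat\beta_1+\hat\beta_2$ is unbiased. There is a universal constant $C$ such that, for all $\beta$ and all $\theta$ with $s>0$,*
$$E|\hat\beta_L-\beta|\le\frac{C\sigma}{\sqrt J}+\sqrt2\,\sigma\frac{e^{-\mu^2/4}}s,\qquad 
E\Big|\hat\beta_L-\beta-\frac{G_0}D\Big|\le\frac{C\sigma}{J}+\sqrt2\,\sigma\frac{e^{-\mu^2/4}}s .$$

The second bound says that $\hat\beta_L$ has the same leading term as the Nagar-type ratio $g_0/h_0$.

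To apply the theorem under AA's restriction $\pi_i>0$, take $a_i=\Sigma_{22,ii}^{-1/2}$. Let $\underline\lambda$ be the smallest eigenvalue of the correlation matrix of $\xi_2$. Then $a'\pi\ge\underline\lambda^{1/2}\mu$ and $a'\Sigma_{22}a\le k^2$, so $s\ge\underline\lambda^{1/2}\mu/k$. If $\underline\lambda$ is bounded away from zero and $\mu^2/\sqrt k\to\infty$, then $e^{-\mu^2/4}/s=o(J^{-1/2})$.

The next result compares $\hat\beta_L$ with the estimator $\hat\beta^*_{RB}$ of AA's Theorem 3.1. We do not analyze the variants in their Section 3.3.

**Proposition 2.1.** *Let $Z'Z=I_k$, $\Sigma=I_{2k}$, $\pi=(1,\dots,1)'$, $\beta=0$ and $a=e_1$. For some $c>0$ and all large $k$,*
$$E|\hat\beta^*_{RB}|\ge c\,e^{-\sqrt{2\log k}},\qquad\text{whereas}\qquad E|\hat\beta_L|\le Ck^{-1/2}.$$

### 2.3 A Sharper Estimator under Homoskedasticity

In model (3) we can double the exponent by continuing to shrink $\Lambda$ in the unsigned directions. Let $\Lambda_t=\frac12\operatorname{diag}(1,e^{-t},\dots,e^{-t})$ and define
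$$\hat\beta_2^H=\int_0^\infty\ell(x;m_t,\Lambda_t)\left(y_1+\tfrac12x_\perp'y_\perp\right)dt,\qquad \hat\beta_H=\hat\beta_1+\hat\beta_2^H .$$

**Theorem 2.2.** *In the homoskedastic model $\hat\beta_H$ is unbiased. For a universal constant $C$, all $\beta$ and all $\theta$ with $s>0$,*
$$E\Big|\hat\beta_1-\beta-\frac{G_0}D\Big|\le\frac{C\sigma}J,\qquad E|\hat\beta_2^H|\le\nu\frac{e^{-\mu^2/2}}s+\frac{C\sigma}J .$$

## 3 Efficient Unbiased Estimation

The leading term $G_0/D$ has the right order but not the smallest variance. In this section we replace it by an efficient leading term, by adding a statistic whose mean is exactly zero. The added statistic does not use the sign restriction, so the exponential terms above are unchanged.

### 3.1 A Class of Mean-Zero Corrections

Let $\zeta_1,\zeta_2,\zeta_3$ be independent $N(0,\Sigma)$ vectors, independent of $\xi$, with average $\bar\zeta$. Set $\xi^{(j)}=\xi+\sqrt3(\zeta_j-\bar\zeta)$. The three copies are independent $N(E\xi,3\Sigma)$ vectors, and each is $N(\xi,2\Sigma)$ given $\xi$. With $x^{(j)}$ and $y^{(j)}$ the corresponding standardized statistics, put
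$$g^{(j)}=(\sqrt k\,e_1+x^{(j)})'y^{(j)}-3\operatorname{tr}\Gamma,\qquad h^{(j)}=(\sqrt k\,e_1+x^{(j)})'x^{(j)}-3k .$$
These have means $\beta D$ and $D$. The third copy supplies preliminary estimates
$$\hat D=\max\{h^{(3)},\sqrt k\},\qquad \tilde\beta=g^{(3)}/\hat D .$$

Let $P$ and $Q$ be vectors of polynomials of degree at most two. Write $P^{(j)},Q^{(j)}$ for their values at $\xi^{(j)}$, and suppose $EP^{(j)}=\beta EQ^{(j)}$ at every parameter value. For a polynomially bounded weight vector $\hat c=\hat c(\xi^{(3)})$, define
$$M=\hat c'\left(P^{(1)}h^{(2)}-Q^{(2)}g^{(1)}\right)/\hat D. \tag{5}$$
Then $M$ has all moments, and $E[M\mid\xi^{(3)}]=0$ by independence. Adding $E[M\mid\xi]$ to an unbiased estimator therefore preserves unbiasedness. The conditional expectation can be computed by simulating the $\zeta_j$.

### 3.2 Equivalence with 2SLS and GMM under Strong Instruments

For general $\Sigma$, take $P=y$, $Q=x$ and
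$$\hat c=\hat Wx^{(3)}/\max\{1,\ x^{(3)\prime}\hat Wx^{(3)}\}.$$
To match 2SLS, use $\hat W=W=(H^{-1})'Z'ZH^{-1}$. To match efficient two-step GMM, use $\hat W=V_{\tilde\beta}^{-1}$ and let $W=V_\beta^{-1}$. Define $\hat\beta_W=\hat\beta_L+E[M\mid\xi]$.

**Theorem 3.1.** *The estimator $\hat\beta_W$ is unbiased. Holding $k$, $\Sigma$, $Z'Z$ and $\beta$ fixed, there is a constant $C$ such that, whenever $s>0$ and $J\ge1$,*
$$E\left|\hat\beta_W-\beta-\frac{\theta'W(y-\beta x)}{\theta'W\theta}\right|\le C\left(\frac1{\mu^2}+\frac{e^{-\mu^2/4}}s\right).$$
*If $\mu\to\infty$ and $\mu e^{-\mu^2/4}/s\to0$, then $\hat\beta_W$ differs from the corresponding 2SLS or GMM estimator by $o_p(1/\mu)$.*

Under the assumptions of AA's Theorem 3.1, $s$ is of the same order as $\mu$. Here $s$ may tend to zero, and the remaining coefficients may have any signs.

### 3.3 Efficiency with Many Instruments

When $k$ grows, 2SLS is no longer the right benchmark. In the homoskedastic model, define
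$$w=\frac{\sigma^2r^2}{\sigma^2r^2+d},\qquad J_\beta=s^2+wr^2 .$$
Then $J\le J_\beta\le\sigma^2J$. In (5), take
$$P=\big(y_1,\ x_\perp'y_\perp,\ \|y_\perp\|^2-3d\big)',\qquad Q=\big(x_1,\ \|x_\perp\|^2-3d,\ x_\perp'y_\perp\big)'.$$
These satisfy $EQ^{(j)}=(s,r^2,\beta r^2)'$ and $EP^{(j)}=\beta EQ^{(j)}$. From the third copy compute
$$\hat r^2=\max\{Q_2^{(3)},0\},\qquad\tilde\sigma^2=1+\tilde\beta^2,\qquad\hat w=\frac{\tilde\sigma^2\hat r^2}{\tilde\sigma^2\hat r^2+d},\qquad\hat J=\max\{1,(x_1^{(3)})^2+\hat w\hat r^2\},$$
and let
$$\hat c=\big(x_1^{(3)},\ \hat w/\tilde\sigma^2,\ \hat w\tilde\beta/\tilde\sigma^2\big)'/\hat J,\qquad \hat\beta^*=\hat\beta_H+E[M\mid\xi].$$

**Theorem 3.2.** *In the homoskedastic model $\hat\beta^*$ is unbiased. For each $B>0$ there is a constant $C_B$, depending only on $B$, such that*
$$E|\hat\beta^*-\beta|\le\nu\left(\frac\sigma{\sqrt{J_\beta}}+\frac{e^{-\mu^2/2}}s\right)+\frac{C_B}J \tag{6}$$
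*for all $k\ge2$, $|\beta|\le B$, $s>0$ and $J\ge1$. If $|\beta|\le B$, $J\to\infty$ and $\sqrt Je^{-\mu^2/2}/s\to0$, then*
$$\sqrt{J_\beta}\,(\hat\beta^*-\beta)/\sigma\ \xrightarrow{d}\ N(0,1).$$

With known error covariance, the many-instrument variance of LIML is $\sigma^2(\mu^2+d/\sigma^2)/\mu^4$. By Cauchy–Schwarz,
$$J_\beta=s^2+\frac{r^4}{r^2+d/\sigma^2}\ \ge\ \frac{\mu^4}{\mu^2+d/\sigma^2}.$$
So the asymptotic variance of $\hat\beta^*$ never exceeds that of LIML. It can be smaller, because LIML makes no use of the direction $a$.

### 3.4 The Minimax Risk of Unbiased Estimators

We now show that neither leading term in (6) can be improved in the minimax sense. In the homoskedastic model, fix $B>0$. For $0<s\le\mu$ define
$$R=\inf_{\hat\beta}\ \sup_{\theta_1=s,\ \|\theta\|=\mu,\ |\beta|\le B}\ \frac{E|\hat\beta-\beta|}\sigma,$$
where the infimum is over all estimators. Let $R_U$ be the same infimum over unbiased estimators. In both cases the estimator may depend on $s$, $\mu$ and $B$.

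**Theorem 3.3.** *Along any sequence $(k,s,\mu)$ with $J\to\infty$,*
$$R=(1+o(1))\frac\nu{\sqrt J},\qquad R_U=(1+o(1))\,\nu\left(\frac1{\sqrt J}+\frac{e^{-\mu^2/2}}s\right),$$
*and the maximal risk of $\hat\beta^*$ is $(1+o(1))R_U$. If instead $J$ stays bounded, then $R$ is bounded away from zero.*

Thus, whenever uniformly consistent estimation is possible, unbiasedness is asymptotically costless if and only if $\sqrt Je^{-\mu^2/2}/s\to0$.

AA's lower bound treats the direction of $\pi$ as known, and so depends on neither $k$ nor $s$. The second term of $R_U$ comes from comparing different directions. An equal mixture of two laws whose unsigned coefficients are $\theta_\perp$ and $-\theta_\perp$ dominates about $e^{-\mu^2/2}$ times a law whose first stage is $se_1$. Under that law, unbiasedness forces a mean absolute value of about $\nu/s$. This cost is incurred on rare events, while the usual estimation error is incurred on typical ones, which is why the two terms add.

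## 4 Conclusion

One known sign is enough for an exactly unbiased estimator to be efficient with many weak instruments, and (1) gives the cost of unbiasedness when the signed combination is very weak. The results assume normal statistics with known $\Sigma$. The sharp constants also require homoskedasticity, bounded endogeneity and $J\to\infty$, and we have not optimized the constants in the remainder terms. It remains open to find the sharp constant for general $\Sigma$, and to assess the effect of estimating $\Sigma$ when $k$ grows.

## Appendix A: Proofs

Throughout, write
$$n=\sqrt k+\mu,\qquad q=\sqrt{r^2+d},\qquad\alpha=r^2/q,$$
so that $J=s^2+\alpha^2$. Matrix norms are operator norms.

### A.1 Basic Estimators

This section proves the results of Section 2. Constants $C$ here are universal.

**Lemma A.1.** *We have $n/D\le3/\sqrt J$. If $J\ge1$, then $D\le3\sqrt k\,J$.*

*Proof.* Since $sn\le D$, we have $s\le D/n$. Since $\mu^2+d\ge n^2/4$, we have $\alpha\le\mu^2/\sqrt{\mu^2+d}\le2D/n$. Hence $\sqrt J\le s+\alpha\le3D/n$. Next, (2) implies $\mu^2\le J+\sqrt{dJ}$. Together with $s\le\sqrt J$ this gives $D\le J+2\sqrt{kJ}$. ∎

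**Proof of Lemma 2.1.** The $N(\theta,I_k)$ density times $\ell(x;m,\Lambda)$ equals the $N(-me_1,\Lambda)$ density times $e^{\theta'x-\mu^2/2}$. Completing the square gives the result. ∎

**Proof of Theorem 2.1.** Let $\eta=y-\beta\theta-\Gamma(x-\theta)$ and $\Gamma_\beta=\Gamma-\beta I_k$. The vector $\eta$ has mean zero and is independent of $x$. Moreover $V_\beta=\operatorname{Var}(\eta)+\Gamma_\beta\Gamma_\beta'$, so $\|\operatorname{Var}(\eta)\|\le\sigma^2$ and $\|\Gamma_\beta\|\le\sigma$. For every $z$,
$$y+\Gamma(z-x)-\beta z=\eta+\Gamma_\beta(z-\theta).$$
In particular,
$$G_u=(\sqrt k\,e_1+z_u)'\{\eta+\Gamma_\beta(z_u-\theta)\}-v_u\operatorname{tr}\Gamma_\beta. \tag{7}$$

By Lemma 2.1,
$$E[L_uf(z_u,\eta)]=e^{-uD}E_uf(z_u,\eta).$$
Under $E_u$, the vector $z_u$ is $N(\theta,v_uI_k)$ and is independent of $\eta$, whose law is unchanged. Likewise, weighting by $K_t$ produces the factor $e^{-D/4-ts}$ and makes $\bar z_t$ a $N(\theta,2I_k)$ vector.

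Write $z_u=\theta+\sqrt{v_u}\,\varepsilon$ and note that $1\le v_u\le2$. Then (7) is the sum of
$$(\sqrt k\,e_1+\theta)'(\eta+\sqrt{v_u}\,\Gamma_\beta\varepsilon),\qquad\sqrt{v_u}\,\varepsilon'\eta,\qquad v_u(\varepsilon'\Gamma_\beta\varepsilon-\operatorname{tr}\Gamma_\beta).$$
Under $E_u$ each term has mean zero and variance at most $C\sigma^2n^2$. The same decomposition applies to $h_u-D$. Thus
$$E_uG_u=0,\qquad E_uG_u^2\le C\sigma^2n^2,\qquad E_u(h_u-D)^2\le Cn^2. \tag{8}$$

Direct differentiation gives $\partial_uL_u=-L_uh_u$ and $\partial_tK_t=-K_te_1'\bar z_t$. Also $L_0=1$, $L_{1/4}=K_0$, and $K_t\to0$ as $t\to\infty$. Therefore
$$\hat\beta_1-\beta=\int_0^{1/4}L_uG_u\,du-\beta L_{1/4}, \tag{9}$$
$$\hat\beta_2=\int_0^\infty K_te_1'\{\eta+\Gamma_\beta(\bar z_t-\theta)\}\,dt+\beta L_{1/4}.$$
Both integrands have mean zero. Their mean absolute values are at most $C\sigma ne^{-uD}$ and $\sqrt2\sigma e^{-D/4-ts}$, respectively. Adding the two identities and using Fubini's theorem proves unbiasedness. Lemma A.1 and $D\ge\mu^2$ then give the first bound.

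For the second bound, note that $\partial_uz_u=v_u(\sqrt k\,e_1+2z_u)$ and $\partial_uv_u=2v_u^2$. Differentiating (7) and applying Cauchy–Schwarz gives $E_u|\partial_uG_u|\le C\sigma n^2$. With (8), this yields
$$E\left|\partial_u\big(e^{uD}L_uG_u\big)\right|=E_u\left|(D-h_u)G_u+\partial_uG_u\right|\le C\sigma n^2 .$$
Hence $E|L_uG_u-e^{-uD}G_0|\le C\sigma n^2ue^{-uD}$. Integrating over $u$,
$$E\left|\int_0^{1/4}L_uG_u\,du-\frac{G_0}D\right|\le\frac{C\sigma n^2}{D^2}+\frac{e^{-D/4}}DE|G_0|\le\frac{C\sigma}J. \tag{10}$$
The last step uses $e^{-D/4}\le4/D$, $n\ge1$ and Lemma A.1. Combining (10) with the bound on the second integrand completes the proof. ∎

**Proof of Proposition 2.1.** Here $s=1$, $\mu^2=k$ and $J\ge k/2$, so Theorem 2.1 gives the upper bound.

For the lower bound take $x=\xi_2$ and $y=\xi_1$. Let $x^\pm=x\pm\zeta$, where $\zeta\sim N(0,I_k)$ is independent of $\xi$. The vectors $x^+$ and $x^-$ are independent $N(\pi,2I_k)$. In this design AA's estimator is $\sum_ib_i(x)y_i$, where
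$$b_i(x)=E\left[\frac{(x_i^-)^2}{\|x^-\|^2}\,\hat\tau(x_i^+)\,\Big|\,x\right]\ge0,\qquad\hat\tau(z)=\frac{1-\Phi(z/\sqrt2)}{\sqrt2\,\phi(z/\sqrt2)},$$
and $\Phi,\phi$ are the standard normal cdf and density. Its risk is $\nu E\|b(x)\|$.

Let $t=\sqrt{2\log k}$, and let $A_i$ be the event that $x_i$ is the only coordinate below $-t$. These events are disjoint, so by symmetry $E\|b\|\ge kE[b_11_{A_1}]$. Restrict this expectation to the intersection of the three independent events
$$\{x_1^+<-2t\},\qquad\{-2\le x_1^-\le-1\},\qquad\{\min_{j>1}x_j\ge-t,\ \|x_\perp^-\|^2\le4k\}.$$
The intersection lies in $A_1$, and on it $(x_1^-)^2/\|x^-\|^2\ge1/(4k+4)$. The second event has fixed positive probability, and the probability of the third tends to one. Finally,
$$E[\hat\tau(x_1^+)1\{x_1^+<-2t\}]=\frac1{\sqrt2}\int_{-\infty}^{-\sqrt2t}(1-\Phi(z))e^{z/\sqrt2-1/4}\,dz\ge\tfrac12e^{-1/4-t}.$$
Multiplying these bounds proves the claim. ∎

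**Proof of Theorem 2.2.** By (9), $E\hat\beta_1=\beta(1-e^{-D/4})$. Lemma A.1 gives
$$e^{-D/4}\le ne^{-D/4}\le Cn^2/D^2\le C/J. \tag{11}$$
Since $|\beta|\le\sigma$, the first bound follows from (9), (10) and (11).

Let $\tau_t^2=e^{-t}/2$. By Lemma 2.1, weighting by $\ell(x;m_t,\Lambda_t)$ makes $x_\perp$ a $N(\tau_t^2\theta_\perp,\tau_t^2I_d)$ vector independent of $y$, and produces the factor
$$p_t=\exp\{-D/4-ts-(1-e^{-t})r^2/4\}.$$
This factor satisfies $-p_t'=(s+\tau_t^2r^2/2)p_t$. Under the weighted law, $y_1+x_\perp'y_\perp/2$ has mean $\beta(s+\tau_t^2r^2/2)$. Expanding the product shows that its mean absolute value is at most
$$\nu+|\beta|(s+\tau_t^2r^2/2)+\tau_t\sigma n .$$
It follows that
$$E|\hat\beta_2^H|\le\nu\int_0^\infty p_t\,dt+(|\beta|+\sqrt2\,\sigma n)e^{-D/4}<\infty .$$
By Fubini's theorem $E\hat\beta_2^H=-\beta\int_0^\infty p_t'\,dt=\beta e^{-D/4}$, so $\hat\beta_H$ is unbiased.

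By convexity, $\exp(e^{-t}r^2/4)\le1+e^{-t}e^{r^2/4}$. Hence
$$\int_0^\infty p_t\,dt\le\frac{e^{-D/4-r^2/4}}s+e^{-D/4}.$$
If $s\le1$, then $\sqrt k\,s\ge s^2$ and the first term is at most $e^{-\mu^2/2}/s$. If $s>1$, it is at most $e^{-D/4}$. Now apply (11). ∎

### A.2 Efficient Estimators

This section proves Theorems 3.1 and 3.2. Unbiasedness was established in Section 3.1, so only the bounds remain. Assume $J\ge1$.

Write $X=O_*(\epsilon)$ if $(E|X|^p)^{1/p}\le C_p\epsilon$ for every finite $p$. For Theorem 3.2, constants may depend only on $B$ and $p$. For Theorem 3.1, they may also depend on the quantities held fixed. By Hölder's inequality such bounds can be multiplied, and by Jensen's inequality they are preserved by conditional expectation.

We use one standard fact (Janson 1997, Theorem 5.10). A polynomial of degree at most two in jointly normal variables has $L^p$ norm at most $C_p$ times its $L^2$ norm, where $C_p$ does not depend on the number of variables.

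**Lemma A.2.** *If $X=1+O_*(J^{-1/2})$ and $X\ge1/(CJ)$, then $1/X=1+O_*(J^{-1/2})$.*

*Proof.* Considering $X\ge1/2$ and $X<1/2$ separately gives $|1/X-1|\le2|X-1|+8CJ|X-1|^3$. ∎

The calculation behind (8) gives $h^{(j)}=D+O_*(n)$ and $G^{(j)}:=g^{(j)}-\beta h^{(j)}=O_*(n)$. Hence $\hat D=D+O_*(n)$. Also $\hat D/D\ge1/(3J)$ by Lemma A.1. Lemmas A.1 and A.2 now imply
$$\frac D{\hat D}=1+O_*(J^{-1/2}),\qquad\tilde\beta-\beta=\frac{G^{(3)}+\beta(h^{(3)}-\hat D)}{\hat D}=O_*(J^{-1/2}). \tag{12}$$

**Lemma A.3.** *Let $P$ and $Q$ have a bounded number of components. Suppose there are scales $q_i>0$ and a nonrandom vector $c$ with $c'EQ^{(1)}=1$ such that*
$$\operatorname{sd}(P_i^{(1)})+\operatorname{sd}(Q_i^{(1)})\le Cq_i,\quad|EQ_i^{(1)}|\le Cq_i\sqrt J,\quad|q_ic_i|\le C/\sqrt J,\quad q_i(\hat c_i-c_i)=O_*(1/J).$$
*Then $E[M\mid\xi]=\psi-G_0/D+O_*(1/J)$, where $\psi=c'E[P^{(1)}-\beta Q^{(1)}\mid\xi]$.*

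*Proof.* Rearranging (5),
$$M=\hat c'(P^{(1)}-\beta Q^{(1)})\frac{h^{(2)}}{\hat D}-\hat c'Q^{(2)}\frac{G^{(1)}}{\hat D}+\frac\beta{\hat D}\,\hat c'\big(Q^{(1)}h^{(2)}-Q^{(2)}h^{(1)}\big).$$
Exchanging $\zeta_1$ and $\zeta_2$ reverses the sign of the last term, so its conditional mean given $\xi$ is zero.

The hypotheses and (12) show that $h^{(2)}/\hat D$ and $\hat c'Q^{(2)}$ are both $1+O_*(J^{-1/2})$. They also show that $c'(P^{(1)}-\beta Q^{(1)})$ and $G^{(1)}/D$ are $O_*(J^{-1/2})$, and that $(\hat c-c)'(P^{(1)}-\beta Q^{(1)})=O_*(1/J)$. The first two terms therefore sum to
$$c'(P^{(1)}-\beta Q^{(1)})-G^{(1)}/D+O_*(1/J).$$
Since $\xi^{(1)}$ is $N(\xi,2\Sigma)$ given $\xi$, we have $E[G^{(1)}\mid\xi]=G_0$. ∎

**Proof of Theorem 3.1.** With $k$ fixed and $J\ge1$, (2) shows that $J$ and $\mu^2$ have the same order.

The smallest eigenvalue of $V_b$ is at least a constant times $1+b^2$, and $\|\partial_bV_b\|\le C(1+|b|)$. So $b\mapsto V_b^{-1}$ is bounded and Lipschitz. In both cases, then, $\hat c$ is polynomially bounded and $\hat W=W+O_*(1/\mu)$.

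Since $x^{(3)}=\theta+O_*(1)$, Lemma A.2 gives $\hat c=c+O_*(\mu^{-2})$ for $c=W\theta/(\theta'W\theta)$. Lemma A.3 applies with $q_i=1$ and $\psi=c'(y-\beta x)$. Adding its conclusion to the second bound of Theorem 2.1 proves the inequality.

The 2SLS and GMM estimators have the form $\beta+x'\bar W(y-\beta x)/(x'\bar Wx)$ with $\bar W\to_pW$. Since $x=\theta+O_p(1)$ and $y-\beta x=O_p(1)$, they equal $\beta+\psi+o_p(1/\mu)$. This proves the last claim. ∎

**Proof of Theorem 3.2.** We apply Lemma A.3 with scales $(1,q,q)$ and
$$c=(s,\ w/\sigma^2,\ w\beta/\sigma^2)'/J_\beta .$$
We have $c'EQ^{(1)}=1$, $r^2=q\alpha\le q\sqrt J$ and $qw\le\sigma^2\alpha$. These give all the hypotheses except the one on $\hat c$.

To verify that one, note that $\hat r^2=r^2+O_*(q)$. By (12),
$$\tilde\sigma^2\hat r^2-\sigma^2r^2=O_*(q+r^2/\sqrt J)=O_*(q).$$
For $z,z'\ge0$ we have $|z'/(z'+d)-z/(z+d)|\le|z'-z|/(z+d)$. Hence $\hat w=w+O_*(1/q)$, and
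$$\hat w\hat r^2-wr^2=(\hat w-w)\hat r^2+w(\hat r^2-r^2)=O_*(\alpha+1).$$
Thus $\hat J=J_\beta+O_*(\sqrt J)$, and Lemma A.2 gives $J_\beta/\hat J=1+O_*(J^{-1/2})$. The functions $1/(1+b^2)$ and $b/(1+b^2)$ are bounded and Lipschitz, so $q_i\hat c_i\hat J=q_ic_iJ_\beta+O_*(1)$. Dividing by $\hat J$ yields $q_i(\hat c_i-c_i)=O_*(1/J)$.

Define the independent vectors
$$T=\frac{x_\perp+\beta y_\perp}\sigma\sim N(\sigma\theta_\perp,I_d),\qquad U=\frac{y_\perp-\beta x_\perp}\sigma\sim N(0,I_d). \tag{13}$$
The terms involving $d$ cancel in $\psi$, leaving
$$\psi=\{s(y_1-\beta x_1)+wT'U\}/J_\beta .$$
Lemma A.3 and Theorem 2.2 give
$$E\big|\hat\beta_1+E[M\mid\xi]-\beta-\psi\big|\le C_B/J. \tag{14}$$

Given $T$, the variable $J_\beta\psi$ is normal with mean zero and variance $\sigma^2s^2+w^2\|T\|^2$. This variance has mean $\sigma^2J_\beta$, so Jensen's inequality gives $E|\psi|\le\nu\sigma/\sqrt{J_\beta}$. Adding (14) and the bound on $E|\hat\beta_2^H|$ proves (6).

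The conditional variance has standard deviation at most $2w^2\sqrt{\sigma^2r^2+d}\le2\sigma\sqrt{J_\beta}$. Its ratio to its mean therefore tends to one in probability, and $\sqrt{J_\beta}\,\psi/\sigma\to_dN(0,1)$. Under the stated conditions $E|\hat\beta^*-\beta-\psi|=o(J^{-1/2})$, which finishes the proof. ∎

### A.3 Lower Bounds

This section proves Theorem 3.3. We use the following prior in model (3). Fix $\theta_1=s$, and let $\theta_\perp$ be uniform on the sphere of radius $r$. Independently, let $\beta$ have density $\delta^{-1}(1-|\beta|/\delta)_+$, where $\delta=\min\{B,1,J^{-1/4}\}$.

Let $\bar E$ and $\bar P$ refer to the joint law of the parameters and the data. Let $f(\beta,\xi)$ be the joint density of $(\beta,\xi)$, and let $S=\partial_\beta\log f$. We first show that this score is nearly normal.

**Lemma A.4.** *There is a standard normal variable $N$ such that $\bar E|S-\sqrt JN|\le C(\delta^{-1}+\delta\sqrt J)$, with $C$ universal.*

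*Proof.* The prior contributes a term to $S$ with mean absolute value $2/\delta$. The first coordinate contributes $sN_1$, where $N_1=y_1-\beta s$. If $r=0$ there is nothing more to prove.

Suppose $r>0$ and condition on $\beta$. With $T$ and $U$ as in (13), put
$$\rho=\sigma r,\qquad\chi=\|T\|^2,\qquad\chi_0=\rho^2+d .$$
The average of $e^{\vartheta'T}$ over the sphere $\|\vartheta\|=\rho$ is
$$\mathcal M(\chi)=\sum_{j\ge0}\frac{(\rho^2\chi/4)^j}{j!\,(d/2)_j},$$
where $(\cdot)_j$ is the rising factorial. The posterior mean of $\sigma\theta_\perp$ is therefore $\kappa T$, where $\kappa=2\mathcal M'(\chi)/\mathcal M(\chi)$. The last $d$ coordinates contribute to $S$ the posterior mean of $\theta_\perp'(y_\perp-\beta\theta_\perp)$. Since $y_\perp=(U+\beta T)/\sigma$, this contribution is
$$\frac{\kappa\sqrt\chi}{\sigma^2}N_2+\frac\beta{\sigma^2}(\kappa\chi-\rho^2),\qquad N_2=\frac{T'U}{\|T\|}. \tag{15}$$
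Here $N_1$ and $N_2$ are independent standard normals, and they are independent of $(\beta,T)$.

We next compare $\kappa$ with $w=\rho^2/\chi_0$. As a function of $T$, $\mathcal M$ has Laplacian $\rho^2\mathcal M$. Equivalently,
$$\kappa^2\chi+d\kappa+2\chi\kappa'=\rho^2 .$$
Convexity of $\log\mathcal M$ in $T$ gives $\kappa+2\chi\kappa'\ge0$. Also, $\kappa$ is the mean of $\rho^2/(d+2j)$ when $j$ has probabilities proportional to the terms of the series. That law increases stochastically with $\chi$, so $\kappa'\le0$. Hence
$$\kappa^2\chi+d'\kappa=\rho^2\qquad\text{for some }d'\in[d-1,d].$$
Subtracting the identity $w^2\chi_0+dw=\rho^2$ gives
$$(\kappa-w)\{(\kappa+w)\chi+d'\}=w^2(\chi_0-\chi)+(d-d')w .$$
It follows that $|\kappa-w|\chi\le w|\chi-\chi_0|+1$.

Put $A_0=w\sqrt{\chi_0}$. Since $E|\chi-\chi_0|\le2\sqrt{\chi_0}$, we obtain
$$E|\kappa\chi-\rho^2|\le4A_0+1 .$$
Because $\kappa\sqrt\chi\le\rho\le\sqrt{\chi_0}$, we also obtain
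$$E|\kappa\sqrt\chi-A_0|\le\frac{E|\kappa\chi-\rho^2|}{\sqrt{\chi_0}}+E|\sqrt\chi-\sqrt{\chi_0}|\le7 .$$
Finally, $A_0/\sigma^2=r^2/\sqrt{\sigma^2r^2+d}$ lies between $\alpha/\sigma$ and $\alpha$, so it is within $\delta\alpha$ of $\alpha$. Thus (15) differs from $\alpha N_2$ by at most $C(1+\delta\alpha)$ in mean absolute value. Take $N=(sN_1+\alpha N_2)/\sqrt J$. ∎

The next lemma uses the integration by parts behind the van Trees inequality (Gill and Levit 1995). It shows that the usual estimation error remains when rare events are discarded.

**Lemma A.5.** *Consider any sequence of estimators. If $J$ is bounded, then $\bar E|\hat\beta-\beta|$ is bounded away from zero. If $J\to\infty$, and $\omega\in[0,1]$ is a random variable with $\bar E\omega\to0$, then*
$$\liminf\sqrt J\,\bar E\big[(1-\omega)|\hat\beta-\beta|\big]\ge\nu .$$

*Proof.* The function $f(\cdot,\xi)$ is absolutely continuous and vanishes outside $[-\delta,\delta]$. The density of $\beta-\hat\beta$ at $z$ is therefore
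$$\int f(\hat\beta(\xi)+z,\xi)\,d\xi=\bar E\big[S\,1\{\beta-\hat\beta\le z\}\big]. \tag{16}$$
If $J$ is bounded, Lemma A.4 bounds this density by a constant. That proves the first claim.

Now let $J\to\infty$, and let $F$ be the cdf of $Y=\sqrt J(\beta-\hat\beta)$. Write $\varphi(p)=\phi(\Phi^{-1}(p))$. Among events $A$ of probability $p$, the expectation $\bar E[N1_A]$ is largest for an upper tail of $N$, where it equals $\varphi(p)$. So (16) and Lemma A.4 imply
$$F'\le\varphi(F)+\epsilon,\qquad\epsilon=C(\delta^{-1}J^{-1/2}+\delta)\to0 .$$
Fix $z>0$ and let $p=\bar P(|Y|\le z)$. Since $\varphi$ is symmetric about $1/2$ and unimodal,
$$2z\ge\int_{F(-z)}^{F(z)}\frac{dv}{\varphi(v)+\epsilon}\ge\int_{(1-p)/2}^{(1+p)/2}\frac{dv}{\varphi(v)+\epsilon}.$$
For fixed $p$, the last integral increases to $2\Phi^{-1}((1+p)/2)$ as $\epsilon\downarrow0$. It is also increasing in $p$. Hence $\limsup\bar P(|Y|\le z)\le2\Phi(z)-1$. The result follows by applying Fatou's lemma to
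$$\bar E[(1-\omega)|Y|]\ge\int_0^\infty\big(\bar P(|Y|>z)-\bar E\omega\big)_+\,dz .\qquad∎$$

To use unbiasedness, we extend it to complex parameter values, as in the classical proof of completeness. Let $\phi_k(z)\propto e^{-z'z/2}$ be the standard normal density, extended to $z\in\mathbb C^k$.

**Lemma A.6.** *If $\hat\beta$ is unbiased, then for all $b\in\mathbb C$ and all $\vartheta\in\mathbb C^k$ with $\operatorname{Re}\vartheta_1>0$,*
$$\int\hat\beta(x,y)\,\phi_k(x-\vartheta)\,\phi_k(y-b\vartheta)\,dx\,dy=b,$$
*and the integral converges absolutely.*

*Proof.* By Hölder's inequality, the real mean vectors $(\vartheta,\gamma)$ of $(x,y)$ under which $\hat\beta$ is integrable form a convex set. This set contains every $(\vartheta,\gamma)$ with $\vartheta_1>0$. To see this, put $b=\gamma_1/\vartheta_1$ and $v=\gamma-b\vartheta$, so that $v_1=0$. Then $(\vartheta,\gamma)$ is the midpoint of the two model means $(\vartheta\pm v,\ (b\pm1)(\vartheta\pm v))$.

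A Laplace transform is holomorphic wherever the real part of its argument is interior to its domain of absolute convergence (Lehmann and Romano 2005, Theorem 2.7.1). The integral is therefore holomorphic in $(\vartheta,b)$ on the connected set $\{\operatorname{Re}\vartheta_1>0\}$. It equals $b$ at all real points of this set, and hence throughout the set. ∎

**Proof of Theorem 3.3.** Write $\Delta=e^{-\mu^2/2}/s$. Theorem 3.2 gives the upper bound on the maximal risk of $\hat\beta^*$, and hence on $R_U$. The biased estimator in (14) gives the upper bound on $R$.

On the support of the prior, $\sigma\le\sqrt{1+\delta^2}$, and $\delta\to0$ when $J\to\infty$. Lemma A.5 with $\omega=0$ therefore gives both lower bounds on $R$. It also gives the lower bound on $R_U$ when $\sqrt J\Delta\to0$.

Passing to subsequences, it remains to treat the case in which $J\to\infty$ and $\sqrt J\Delta$ is bounded away from zero. By (2), $\mu\to\infty$ and $s\le C\mu e^{-\mu^2/2}$. Consequently
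$$s\mu\to0,\qquad \mu e^{-r^2/2}\to0. \tag{17}$$
Let $\hat\beta$ be any sequence of unbiased estimators. We may assume that $\bar E|\hat\beta|$ is finite.

*Step 1: pairing parameter values.* Fix $(\theta_\perp,\beta)$ in the support of the prior. Let $P_\pm$ be the laws of the data at first stage $(s,\pm\theta_\perp)$ and coefficient $\pm\beta$. Let $P_0$ be the normal law with identity covariance and means $E_0x=se_1$ and $E_0y=(0,\beta\theta_\perp)$. Then
$$\tfrac12(dP_++dP_-)=A\cosh(X)\,dP_0,\qquad X=\theta_\perp'x_\perp+\beta sy_1,\qquad A=e^{-(r^2+\beta^2s^2)/2}.$$
Take $\omega=1/\cosh X$. Both $\omega$ and the prior are unchanged when $(\theta_\perp,\beta)$ changes sign. Hence
$$\bar E\omega=\bar EA\le e^{-r^2/2},\qquad\bar E[\omega|\hat\beta|]=\bar E\big[A\,E_0|\hat\beta|\big],\qquad\bar E|\hat\beta|=\bar E\big[A\,E_0(|\hat\beta|\cosh X)\big]. \tag{18}$$

*Step 2: what unbiasedness implies under $P_0$.* For $t>0$, apply Lemma A.6 with $\vartheta=(s,-i\beta\theta_\perp/t)$ and $b=it$, so that $b\vartheta=(ist,\beta\theta_\perp)$. The kernel in that lemma, divided by the density of $P_0$, is
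$$\exp\left\{i\left(sty_1-\beta\theta_\perp'x_\perp/t\right)+\tfrac12\left(s^2t^2+\beta^2r^2/t^2\right)\right\}.$$
Taking imaginary parts and substituting the definition of $X$,
$$E_0\left[\hat\beta\,\sin\left\{s(t+\beta^2/t)\,y_1-(\beta/t)X\right\}\right]=t\exp\left\{-\tfrac12\left(s^2t^2+\beta^2r^2/t^2\right)\right\}. \tag{19}$$

Fix $\epsilon\in(0,\nu)$. Choose a finite sum $\Psi(z)=\sum_jb_j\sin(\lambda_jz)$ with $\lambda_j>0$, $|\Psi|\le1$ and
$$\sum_jb_j\lambda_je^{-\lambda_j^2/2}=E[N\Psi(N)]>\nu-\epsilon,\qquad N\sim N(0,1).$$
Such a sum exists. An odd square wave of long period agrees with $\operatorname{sign}(z)$ on a long interval, and its Fejér means are bounded by one and converge to it almost everywhere.

Let $t_j$ be the larger root of $s(t+\beta^2/t)=\lambda_j$, which exists once $s$ is small. Then $|\beta|/t_j\le2s/\lambda_j$. By (17), uniformly over $|\beta|\le1$,
$$st_j\to\lambda_j,\qquad\beta r/t_j\to0 .$$
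Multiply (19) at $t=t_j$ by $b_j$ and sum over $j$. Eventually the right side exceeds $(\nu-\epsilon)/s$, uniformly on the support of the prior. On the left, the sum of sines differs from $\Psi(y_1)$ by at most $C_\epsilon s|X|\le C_\epsilon s\cosh X$. Therefore
$$\frac{\nu-\epsilon}s\le E_0|\hat\beta|+C_\epsilon s\,E_0\big(|\hat\beta|\cosh X\big). \tag{20}$$

*Step 3: adding the two sources of error.* Multiply (20) by $A$ and average over the prior. Since $A\ge e^{-\mu^2/2}$, (18) gives
$$(\nu-\epsilon)\Delta\le\bar E[\omega|\hat\beta|]+C_\epsilon s\,\bar E|\hat\beta| .$$
Now use $|\hat\beta|\le|\hat\beta-\beta|+1$. The added constant contributes at most $e^{-r^2/2}+C_\epsilon s$, which is $o(J^{-1/2})$ by (2) and (17). Since $\bar E\omega\to0$, Lemma A.5 gives
$$(\nu-o(1))J^{-1/2}\le\bar E[(1-\omega)|\hat\beta-\beta|].$$
Adding the two inequalities,
$$(1+C_\epsilon s)\,\bar E|\hat\beta-\beta|\ge(\nu-o(1))J^{-1/2}+(\nu-\epsilon)\Delta .$$
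The maximal standardized risk of $\hat\beta$ is at least $\bar E|\hat\beta-\beta|/\sqrt{1+\delta^2}$. Since $s\to0$, $\delta\to0$ and $\epsilon$ is arbitrary, $R_U\ge(1-o(1))\,\nu\,(J^{-1/2}+\Delta)$. ∎
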